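\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf Learning Optimal Stable Matches with Minimal Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proposers who do not know their own preferences can learn the proposer-optimal stable match from their payoffs alone. Shah, Ferguson, and Marden proved this with a rule that keeps an auxiliary state, is tuned to the market, and comes with no time bound. How far back must a proposer look, and how long must he wait? We show that the last two actions and payoffs are enough. A stationary rule that sees nothing else, and needs only a bound on the size of the market, yields the proposer-optimal stable match with probability $1-\delta$ after polynomially many timesteps, from every initial condition. One observation is not enough, even with two agents on each side. With three observations, the convergence time in markets of fixed size is $O(\delta^{-2}\log(1/\delta))$, and we prove that no fixed number of observations does better. This determines both the minimal recall and the optimal dependence on $\delta$ among rules with bounded recall.
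\end{abstract}

\section{Introduction}

How much must the members of a market remember in order to sort themselves well? Consider firms that make offers to workers day after day. If all preferences are known, the algorithm of Gale and Shapley \cite{gs} finds the stable match that is best for every firm. Without a matchmaker, random rematching still reaches some stable match \cite{rv}, although it can take exponentially long \cite{ack}. The task is harder when a firm learns the value of a worker only by hiring her, and observes nothing that its competitors do.

Shah, Ferguson, and Marden \cite{sfm} showed that the optimal stable match can be learned even then. For every market and every $p<1$, they give a trial-and-error rule under which this match is played with probability at least $p$ at all sufficiently large times. Each proposer maintains a mood, a baseline action, and a baseline utility. The experimentation rate must be small enough for the market at hand, and the analysis does not bound the convergence time. Related guarantees are known for reaching some stable match with noisy payoffs \cite{es}, and for markets in which both sides learn \cite{sfm2}.

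A second line of work obtains finite-time guarantees by giving the agents clocks and long records. Bandit algorithms achieve logarithmic or nearly logarithmic regret with respect to the optimal stable match \cite{bss,kl}. Most recently, Chen, Gao, and Zhang \cite{cgz} gave protocols that need no common clock and tolerate unannounced arrivals and departures. With $m$ acceptors and noisy learning on both sides, they miss the optimal stable match in $O(t_*+m^4\Delta^{-2}\log t)$ of the first $t$ rounds in expectation, where $t_*$ is the time of the last change and $\Delta$ is the smallest preference gap. They also prove a trade-off between recovery and maintenance. These methods rely on counters that grow with the horizon, so they leave open what stationary agents with short memories can do.

In this paper, we study rules with \textbf{bounded recall}, which choose each action as a fixed random function of the proposer's last $k$ actions and payoffs. We prove that \textbf{recall two is necessary and sufficient} for learning the optimal stable match, and that it suffices in polynomial time from any initial condition. We also prove that \textbf{recall three attains the best dependence of time on accuracy} that any bounded recall permits.

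The question of minimal recall comes from the literature on learning in games. Hart and Mas-Colell \cite{hm} showed that two periods are necessary and sufficient for uncoupled convergence to some pure Nash equilibrium. Their players know their own payoff functions and observe all actions, whereas ours do neither and must select one particular equilibrium. We present the model in Section~\ref{sec:model} and the results in Section~\ref{sec:results}. The rules are described and illustrated in Sections~\ref{sec:rule} and~\ref{sec:example}, and the proofs are given in Section~\ref{sec:proofs}.

\section{Model}\label{sec:model}

\subsection{Market Model}

We use the model of \cite{sfm}. A market $\mathbf M$ has proposers $P_1,\dots,P_n$ and acceptors $A_1,\dots,A_m$. For readability, a proposer is ``he'' and an acceptor is ``she.'' Proposer $P$ assigns distinct utilities $O_P(A)\in(0,1]$ to the acceptors, and $O_P(\emptyset)=0$ to being unmatched. Each acceptor ranks the proposers strictly and prefers any of them to being unmatched. We write $\succ_P$ and $\succ_A$ for these orders.

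A \emph{match} $\mu$ is a set of disjoint proposer--acceptor pairs, and $\mu(\cdot)$ denotes an agent's partner, or $\emptyset$. A pair \emph{blocks} $\mu$ if its members prefer each other to their partners, and $\mu$ is \emph{stable} if no pair blocks it. Proposer-proposing deferred acceptance yields the \emph{proposer-optimal stable match} (POSM) $\mu^*$, which satisfies $\mu^*(P)\succeq_P\sigma(P)$ for every proposer $P$ and every stable $\sigma$ \cite{gs}.

\subsection{Game Model}

At each timestep $t=1,2,\dots$, proposer $P_i$ selects an action $a_i^t\in\{A_1,\dots,A_m,\emptyset\}$. Every acceptor who receives proposals accepts her favorite among them. This produces a match $\mu^t$, and $P_i$ observes only $u_i^t=O_{P_i}(\mu^t(P_i))$. Thus $u_i^t>0$ exactly when he is accepted.

\section{Learning Model and Main Results}\label{sec:results}

A learning rule $\Gamma$ has \emph{recall $k$} if each proposer independently draws $a_i^t$ from the distribution
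\begin{equation}\label{eq:rule}
p_i^t=\Gamma\big(a_i^{t-k},u_i^{t-k},\dots,a_i^{t-1},u_i^{t-1}\big),
\end{equation}
where $\Gamma$ depends on neither $t$ nor $i$. The argument of $\Gamma$ is the proposer's \emph{window}. He has no clock, identifier, or other internal state. The entries with nonpositive time indices form his \emph{initial window}. If these are all $(\emptyset,0)$, then \eqref{eq:rule} is a completely uncoupled learning rule in the sense of \cite{sfm}.

We say that $\Gamma$ is \emph{$(\delta,T)$-convergent} on a class of markets, for a positive integer $T$, if in every market of the class and for all initial windows,
\[
\Prob(\mu^t=\mu^*)\ge1-\delta\qquad\text{for all }t\ge T.
\]
Our question can now be posed precisely:

\smallskip
\emph{For which $k$ is there a $(\delta,T)$-convergent rule with recall $k$, and how small can $T$ be?}
\smallskip

Our main result is the following.

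\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N\ge2$, $m\le N$, and $0<\delta\le1/2$. There are rules $\Gamma_2$ and $\Gamma_3$, depending only on $m$, $N$, and $\delta$, such that $\Gamma_k$ has recall $k$ and is $(\delta,T_k)$-convergent on all markets with $m$ acceptors and at most $N$ proposers, where
\[
T_2\le CN^{22}\,\delta^{-3}\ln(1/\delta),\qquad T_3\le CN^{22}\,\delta^{-2}\ln(1/\delta).
\]
Both rules use utilities only by comparing them with one another and with zero.
\end{theorem}

Taking $\delta\le1-p$ recovers the main theorem of \cite{sfm}. In addition, one rule serves all markets of a given size, and its convergence time does not depend on the gaps between utilities. The initial windows are arbitrary, so the guarantee is also restored $T_k$ timesteps after any unannounced change in the preferences or the set of proposers, however late the change occurs, provided $n\le N$.

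The recall of $\Gamma_2$ cannot be reduced. This remains true if we allow unlimited time and let the designer choose how play begins.

\begin{theorem}\label{thm:one}
Fix a rule with recall one and any distribution of the first action profile. There is a market with $n=m=2$ and proposer utilities in $\{1/6,2/6,\dots,1\}$ in which
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Prob(\mu^t=\mu^*)<\frac23 .
\]
\end{theorem}

The dependence of $T_3$ on $\delta$ cannot be improved either.

\begin{theorem}\label{thm:lower}
Let $n,m\ge2$, $k\ge1$, and $0<\delta\le1/(4k)$. If a rule with recall $k$ is $(\delta,T)$-convergent on all markets with $n$ proposers and $m$ acceptors, then
\[
T\ge\frac{\ln(1/\delta)}{16k\delta^2}.
\]
\end{theorem}

A rule with recall three also has recall $k$ for every $k\ge3$, so Theorems~\ref{thm:main} and~\ref{thm:lower} give the exact order.

\begin{corollary}
Fix $n,m\ge2$ and $k\ge3$. As $\delta\to0$, the least $T$ for which some rule with recall $k$ is $(\delta,T)$-convergent on all markets of this size is $\Theta(\delta^{-2}\log(1/\delta))$.
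\end{corollary}

The exponent of $N$ has not been optimized, and the protocols with growing memory cited above are much faster. Theorem~\ref{thm:lower} shows that some loss of speed is inherent in bounded recall.

\section{Description of Learning Rules}\label{sec:rule}

As in \cite{sfm}, matched proposers look for better partners most often, unmatched proposers enter less often, and voluntary exits are rarest. The difficulty is that a proposer must compute a best response, without dislodging anyone on the way, and has nowhere to store his progress. We use his own recent actions as the storage. He tries the acceptors in increasing order and returns, between trials, to the best one found so far. The larger of his last two actions then records how far he has come, and the two utilities identify the best acceptor. An incumbent gives up only after two consecutive rejections, as with the watchful mood of \cite{young,sfm}, so this search dislodges nobody until it ends. Alternating proposals also appear in \cite{cgz}, where they serve to synchronize the proposers.

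Write $j$ for the action $A_j$ and $0$ for $\emptyset$. Rule $\Gamma_k$ uses the parameters
\begin{equation}\label{eq:par}
\beta=\frac1{16N^4},\qquad \gamma=\frac{\delta}{10^3N^7},\qquad \epsilon=\frac{\delta^{4-k}}{10^6N^{12}} .
\end{equation}
Rule $\Gamma_2$ is given in Algorithm~\ref{alg:two}.

\begin{algorithm}[ht]
\caption{Rule $\Gamma_2$}\label{alg:two}
\textbf{Require:} the last two action--utility pairs $(x,u),(y,v)$, with $(y,v)$ the most recent.
\begin{enumerate}[itemsep=1pt]
\item \emph{Holding} ($x=y\ge1$). If $u=v=0$, play $0$. If $u>v=0$, play $y$. If $v>0$, play $0$ with probability (w.p.) $\epsilon(1-\beta)$ and $y$ otherwise.
\item \emph{Leaving} ($x\ge1$, $y=0$). If $u=0$, play $0$. If $u>0$, play $0$ w.p.\ $\gamma/(1-\beta)$ and $1$ otherwise.
\item \emph{Idle} ($x=y=0$). Play $1$ w.p.\ $\epsilon\beta$ and $0$ otherwise.
\item \emph{Scanning} ($x<y$). If $u>v$, play $x$. Otherwise play $\min\{y+1,m\}$.
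\item \emph{Scanning} ($x>y\ge1$). If $x<m$, play $x+1$. Otherwise play $y$.
\end{enumerate}
\end{algorithm}

Under $\Gamma_2$, a matched proposer forgets his partner when he starts a scan. Rule $\Gamma_3$, given in Algorithm~\ref{alg:three}, uses the third observation to avoid this. A proposer holding $j$ makes a \emph{trial} of a single acceptor $j'$, pauses for one timestep, and then holds whichever of the two paid more. Unmatched proposers scan as before.

\begin{algorithm}[ht]
\caption{Rule $\Gamma_3$}\label{alg:three}
\textbf{Require:} the last three action--utility pairs $(w,s),(x,u),(y,v)$, with $(y,v)$ the most recent.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $x=y\ge1$ and $v>0$: play a uniformly random acceptor w.p.\ $\epsilon(1-\beta-\gamma)$, play $0$ w.p.\ $\epsilon\gamma$, and play $y$ otherwise.
\item If $w=x\ge1$ and $y\notin\{0,x\}$: play $0$.
\item If $x\ge1$ and $y=0$: when $w\in\{0,x\}$, play $0$; otherwise play $x$ if $u>s$ and $w$ if $u\le s$.
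\item If $w\ge1$, $x=0$, and $y\ge1$: play $y$.
\item In all other cases, follow Algorithm~\ref{alg:two}.
\end{enumerate}
\end{algorithm}

Both rules have an equivalent description in terms of private \emph{signals}. At each timestep, each proposer independently receives a signal with probability $\epsilon$. Its type is \emph{revise}, \emph{enter}, or \emph{quit}, with probabilities $1-\beta-\gamma$, $\beta$, and $\gamma$.
\begin{itemize}
\item An idle proposer obeys an enter signal by playing $1$, which starts a scan.
\item A holding proposer with $v>0$ obeys a quit signal by playing $0$ twice.
\item A holding proposer with $v>0$ obeys a revise signal by playing $0$ and then $1$ under $\Gamma_2$. Under $\Gamma_3$, he plays a uniformly random acceptor, which we regard as part of the signal.
\end{itemize}
All other signals are ignored. For $\Gamma_2$, this description merely tosses the coin of line~2 one timestep early. (If the process starts in line~2, that coin is tossed separately.) The law of the actions is therefore unchanged.

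\section{Example}\label{sec:example}

Suppose an idle proposer has utilities $0.3,\,0.9,\,0.6,\,0.2$ for four acceptors. All four are held by other proposers, and only $A_2$ prefers her holder to him. His scan runs as follows.
\[
\begin{array}{l|ccccccc}
\text{timestep}&1&2&3&4&5&6&7\\\hline
\text{action}&1&2&1&3&4&3&3\\
\text{utility}&0.3&0&0.3&0.6&0.2&0.6&0.6
\end{array}
\]
He ends at his best response $A_3$. The holder of $A_1$ is rejected at timesteps $1$ and $3$ and stays. The holder of $A_3$ is rejected at both $6$ and $7$ and leaves.

Overlapping scans can go wrong. Let $n=m=2$, let $P_i$ prefer $A_i$, and let $A_i$ prefer the other proposer. If both proposers start scanning from the POSM at the same time, each tries his favorite exactly when the other is there, and they end in the worse stable match. Two overlapping trials cannot have this effect, which is why $\Gamma_3$ can afford a larger $\epsilon$.

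\section{Conclusion}

We have shown that the proposer-optimal stable match can be learned in polynomial time by stationary agents who see only their last two actions and payoffs, and cannot be learned by agents who see only the last one. Three observations give the optimal dependence on the error probability among rules with bounded recall.

For recall exactly two, our bounds leave a gap between $\delta^{-2}$ and $\delta^{-3}$. We also leave open the best dependence on the size of the market, whether the bound $N$ must be known, and how much recall noisy utilities require.

\section{Proofs of Theorems}\label{sec:proofs}

Sections~\ref{sec:markov} and~\ref{sec:matching} collect what we need about Markov chains and matches. We combine these facts in Section~\ref{sec:upper} to prove Theorem~\ref{thm:main}. The two lower bounds follow in Sections~\ref{sec:one} and~\ref{sec:lower}.

\subsection{Markov chains}\label{sec:markov}

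For a finite Markov chain $(X_t)$, let $\tau_z$ be the first time $t\ge0$ with $X_t=z$, and let $\tau_z^+$ be the first such time $t\ge1$. If $z$ is reachable from every state, then the stationary distribution $\pi$ is unique and $\pi(z)=1/\E_z\tau_z^+$. This is Kac's formula \cite{lp}, applied to the unique closed class.

\begin{lemma}\label{lem:markov}
Suppose that $\E_x\tau_z\le U$ for every state $x$, where $U\ge1$, and that $\E_z\tau_z^+\le1+\delta/2$. Then $\Prob_x(X_t\ne z)\le\delta$ for every $x$ and every $t\ge\lceil2U\rceil\lceil\log_2(2/\delta)\rceil$.
\end{lemma}

\begin{proof}
By Markov's inequality, each block of $\lceil2U\rceil$ steps visits $z$ with conditional probability at least $1/2$. Hence $\Prob_x(\tau_z>t)\le\delta/2$. For every $s$, stationarity gives $\pi(z)\Prob_z(X_s\ne z)\le1-\pi(z)$, so $\Prob_z(X_s\neq z)\le\E_z\tau_z^+-1\le\delta/2$. The strong Markov property at $\tau_z$ completes the proof.
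\end{proof}

We also use an elementary \emph{counting principle}. Let $S$ be a stopping time. If each step up to $S$ has some property with conditional probability at least $q$ (respectively, at most $q$), then the expected number of steps up to $S$ with that property is at least (respectively, at most) $q\,\E S$. This follows by summing over $t$ on the events $\{S\ge t\}$.

\subsection{Matching theory}\label{sec:matching}

Acceptor $A$ is \emph{open} to $P$ in a match $\nu$ if $P\succeq_A\nu(A)$. When $P$ \emph{moves} to $A$, the two are matched and their former partners become unmatched. We consider three operations:
\begin{itemize}
\item an \emph{improvement}, in which a matched proposer moves to an open acceptor whom he strictly prefers to his partner;
\item an \emph{entry}, in which an unmatched proposer who has an open acceptor moves to his favorite one;
\item an \emph{exit}, in which a matched proposer becomes unmatched.
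\end{itemize}
A match is \emph{calm} if it admits no improvement. It is stable exactly when it admits neither an improvement nor an entry. The next lemma is the two-phase argument of Ackermann et al.\ \cite{ack}.

\begin{lemma}\label{lem:phases}
A sequence of improvements has length at most $nm$, and so does a sequence of entries. An entry into a calm match produces a calm match.
\end{lemma}

\begin{proof}
Sum, over the matched proposers, the rank in $\{1,\dots,m\}$ that each gives to his partner. This sum lies in $[0,nm]$, and every improvement decreases it. An entry gives one acceptor a better partner and leaves the other acceptors unchanged, which can happen at most $nm$ times in succession. An entry also opens no acceptor to anyone, and the entrant takes his favorite open acceptor. It therefore preserves calmness.
\end{proof}

For a stable match $\sigma$, call $\nu$ \emph{$\sigma$-good} if $\nu(P)\succeq_P\sigma(P)$ for every proposer $P$ who is matched in $\nu$.

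\begin{lemma}\label{lem:good}
All three operations preserve $\sigma$-goodness. If $\nu$ is $\sigma$-good and stable, then $\nu(P)\succeq_P\sigma(P)$ for all $P$. In particular, the only stable $\mu^*$-good match is $\mu^*$.
\end{lemma}

\begin{proof}
Let $\nu$ be $\sigma$-good and let $A=\sigma(P)$ be an acceptor. If $\nu(A)$ is a proposer $Q\ne P$, then $A\succ_Q\sigma(Q)$, so the stability of $\sigma$ gives $P\succ_AQ$. Thus $\sigma(P)$ is always open to $P$. It follows that an entrant obtains a partner at least as good as his partner in $\sigma$, and that every proposer has such a partner if $\nu$ is stable. Improvements and exits clearly preserve goodness.
\end{proof}

The next lemma is a static form of \cite[Lemma~3]{sfm}, which shows that removing a member of a rotation lets the market climb the lattice of stable matches. We give a direct proof using the classical construction of rotations, or stable improvement cycles \cite{gi,ee}.

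\begin{lemma}\label{lem:climb}
Let $\sigma\ne\mu^*$ be stable. There are a stable match $\sigma^+\neq\sigma$, which all proposers weakly prefer to $\sigma$, and a proposer $Q_0$ matched in $\sigma$, such that every calm $\sigma$-good match in which $Q_0$ is unmatched is $\sigma^+$-good.
\end{lemma}

\begin{proof}
Let $\mathbf D=\{P:\mu^*(P)\succ_P\sigma(P)\}$, which is nonempty. Take $P\in\mathbf D$ and $A=\mu^*(P)$. Since $\sigma$ is stable, $Q=\sigma(A)$ is a proposer with $Q\succ_AP$. Since $\mu^*$ is stable, $\mu^*(Q)\succ_QA$, so $Q\in\mathbf D$. The map $P\mapsto Q$ is injective and hence permutes $\mathbf D$. Consequently, every member of $\mathbf D$ is matched in $\sigma$ to the $\mu^*$-partner of a member of $\mathbf D$.

Say that $P$ \emph{admires} $A$ if $A\succ_P\sigma(P)$. For $Q\in\mathbf D$, the acceptor $A=\sigma(Q)$ is admired by $\mu^*(A)\in\mathbf D$. Let $\phi(Q)$ be her favorite admirer. Then $\phi(Q)\in\mathbf D$, for otherwise he would have the same partner in $\sigma$ and $\mu^*$ and would block $\mu^*$ with $A$. So $\phi$ has a cycle $Q_0,\dots,Q_{r-1}$, with $Q_{l+1}=\phi(Q_l)$ and indices modulo $r$.

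Define $\sigma^+(Q_{l+1})=\sigma(Q_l)$, and let $\sigma^+$ agree with $\sigma$ on all other proposers. The proposers on the cycle strictly gain. If $(P,A)$ blocked $\sigma^+$, then $P$ would admire $A$. But either $A$ is matched in $\sigma^+$ to her favorite admirer, or she has the same partner as in the stable match $\sigma$. In neither case does she prefer $P$, so $\sigma^+$ is stable.

Now let $\nu$ be calm and $\sigma$-good with $Q_0$ unmatched. Suppose that $\nu(Q_l)\ne\sigma(Q_l)$, as is the case for $l=0$. By goodness, $A=\sigma(Q_l)$ is either unmatched in $\nu$ or matched to an admirer. She is therefore open to $Q_{l+1}$. Since $\nu$ is calm, either $Q_{l+1}$ is unmatched or he weakly prefers his partner to $A=\sigma^+(Q_{l+1})$. In both cases $\nu(Q_{l+1})\ne\sigma(Q_{l+1})$. Induction around the cycle shows that $\nu$ is $\sigma^+$-good.
\end{proof}

An \emph{ideal chain} is a Markov chain on matches of the following kind. At each step, a uniformly random proposer receives a revise, enter, or quit signal, with probabilities $1-\beta-\gamma$, $\beta$, and $\gamma$. On a revise signal, he makes an improvement with probability at least $1/m$ if he has one. On an enter or quit signal, he makes an entry or an exit, respectively, if he can. Otherwise nothing changes. Put
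\[
K=34N^7,\qquad V=5N^3/\gamma .
\]

\begin{lemma}\label{lem:ideal}
Let $H_0(\nu)$ be the expected number of steps that an ideal chain takes to reach $\mu^*$ from $\nu$. Then $H_0(\nu)\le V$ for all $\nu$, and $H_0(\nu)\le K$ if $\nu$ is $\mu^*$-good.
\end{lemma}

\begin{proof}
We first show that some stable match is reached within $K$ expected steps. Consider an attempt consisting of two stages.

The first stage runs until the match is calm, and fails if an enter or quit signal comes first. Each of its steps is an improvement with probability at least $(1-\beta-\gamma)/(nm)\ge1/(2N^2)$. By Lemma~\ref{lem:phases} and the counting principle, its expected length is at most $2N^4$. It therefore fails with probability at most $2N^4(\beta+\gamma)\le1/4$.

The second stage runs until the match is stable, and fails if a quit signal comes first. Until then the match stays calm, and each step is an entry with probability at least $\beta/N$. Its expected length is thus at most $N^3/\beta=16N^7$, and it fails with probability at most $16N^7\gamma\le1/4$.

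From any match, an attempt has expected length at most $17N^7$ and succeeds with probability at least $1/2$. Restarting after each failure gives the bound $K$. By Lemma~\ref{lem:good}, this proves the claim for $\mu^*$-good matches.

Next, start from a stable $\sigma\ne\mu^*$, where only a quit signal can change the match. Let a \emph{round} consist of waiting for a quit signal and then waiting until the match is stable. Its expected length is at most $1/\gamma+K\le2/\gamma$. By Lemma~\ref{lem:good}, no proposer is worse off at its end. With probability at least $1/N$, the quit signal goes to the proposer $Q_0$ of Lemma~\ref{lem:climb}. By the bound on the first stage, improvements alone then lead to a calm match with probability at least $3/4$. That match is $\sigma$-good and leaves $Q_0$ unmatched, so it is $\sigma^+$-good. By Lemma~\ref{lem:good}, the round then ends with some proposer strictly better off.

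Each round thus produces a strict gain with probability at least $1/(2N)$, and at most $N^2$ rounds can do so. The expected number of rounds before $\mu^*$ is reached is at most $2N^3$. Hence $H_0(\nu)\le K+4N^3/\gamma\le V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

After $k$ timesteps, the initial windows have been overwritten. From then on, the last $k$ action profiles determine all windows and form a finite Markov chain. A state of this chain is \emph{quiet} if its $k$ profiles are equal and contain no rejected proposal. Quiet states correspond one-to-one to matches, and they persist while no signal arrives. Let $z^*$ be the quiet state of $\mu^*$, and let $L=2m+5$. We will apply Lemma~\ref{lem:markov} to $z^*$. We first show that well-separated signals produce an ideal chain.

\begin{lemma}\label{lem:impl}
The following hold for both rules.
\begin{enumerate}[label=(\roman*)]
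\item From any state, $L$ timesteps without signals lead to a quiet state.
\item From a quiet state, one signal followed by $L$ timesteps without signals changes the match as that signal does in an ideal chain.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Say that a proposer \emph{stops} when his last two actions are equal. Within two timesteps, a scanning proposer either stops, or raises $\max\{x,y\}$ by one and is still scanning. Lines (b)--(d) do not interrupt a scan, because until he stops he neither repeats an action nor plays $0$. So a scan stops within $2m$ timesteps. Under $\Gamma_2$, a leaving proposer stops or begins a scan in one timestep. Under $\Gamma_3$, a proposer in lines (b)--(d) stops within three. Thus everyone has stopped by timestep $t_0=2m+1$.

Without signals, a proposer who has stopped repeats his action, except that after two consecutive rejections he plays $0$ for good. Hence no acceptor gains a new proposer after $t_0$. Those accepted at $t_0$ remain accepted, and all others play $0$ from $t_0+2$ onward. The profiles at $t_0+2$, $t_0+3$, and $t_0+4=L$ are therefore equal and contain no rejection.

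(ii) An ignored signal changes nothing, and an obeyed quit signal is an exit. Suppose that the signal starts a scan by $P$ from the match $\nu$. Until he stops, he never proposes to the same acceptor twice in a row. So nobody else is rejected twice in a row, and all other proposers repeat their actions. His utility from $A_j$ is therefore $O_P(A_j)$ if $A_j$ is open to him in $\nu$, and $0$ otherwise.

By induction on $j\ge2$ and lines 4--5, when he first plays $j$ in the scan, his preceding action maximizes this utility over $\{1,\dots,j-1\}$. After trying $m$, he stops at a maximizer over all acceptors. If the maximum is $0$, he is rejected twice and becomes idle again. Otherwise he stays with his favorite open acceptor, and any other holder of that acceptor is rejected twice and becomes idle. If he was unmatched, this is an entry. If he was matched, his own partner is open to him, so he makes an improvement if he has one and otherwise returns to her.

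Finally, suppose that the signal starts a trial of $j'\ne j$ by the holder of $j$ under $\Gamma_3$. By lines (b)--(d), he plays $j'$, then $0$, and then holds $j'$ if it is open and better, and $j$ otherwise. The holder of $j'$ is rejected twice in a row only in the first case. Since $j'$ is uniform, he makes an improvement with probability at least $1/m$ if he has one.
\end{proof}

The advantage of $\Gamma_3$ is that it also tolerates one overlap.

\begin{lemma}\label{lem:safe}
Start $\Gamma_3$ at $z^*$, and suppose that at most two signals occur in total, at arbitrary times. Then the quiet state reached $L$ timesteps after the last signal is $\mu^*$-good.
\end{lemma}

\begin{proof}
Goodness places no condition on proposers who are unmatched in $\mu^*$. Let $P$ be matched in $\mu^*$, and suppose first that he never starts a scan. He starts a trial only just after being accepted, so in line (c) the value $s$ is his true utility for the acceptor he held. He therefore changes acceptors only for a strictly better one. He ends either unmatched or with a partner at least as good as $\mu^*(P)$.

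If $P$ starts a scan, he received an enter signal while idle. This must be the second signal, and it must come strictly after the first. Since $\mu^*$ is stable, the proof of Lemma~\ref{lem:impl}(ii) shows that a lone signal at $z^*$ makes $P$ idle only if it is a quit signal to $P$. All other proposers have then kept their actions, and no further signal occurs. His scan is thus undisturbed, and it restores $\mu^*$.
\end{proof}

Starting from a quiet state, divide time into \emph{episodes}. An episode waits for a signal, and it ends as soon as a signal has been followed by $L$ timesteps without signals. Ignored signals count here, so the signal patterns of successive episodes are independent and identically distributed. By Lemma~\ref{lem:impl}(i), every episode ends in a quiet state. The corresponding matches form a Markov chain, which we call the \emph{episode chain}.

Let $\eta=5N^2\epsilon$, so that $n(L+1)\epsilon\le\eta$. The parameters \eqref{eq:par} satisfy
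\begin{equation}\label{eq:num}
\eta\le\gamma\le\frac{\delta}{1000},\qquad K\gamma=0.034\,\delta,\qquad \eta V=\frac{\delta^{3-k}}{40}.
\end{equation}
Order the signals by time and then by recipient. Given the signals so far, the latest one is followed by another in the same episode with probability at most $\eta$. Hence an episode has at least two signals with probability at most $\eta$, and at least three with probability at most $\eta^2$. Its expected number of signals is at most $1/(1-\eta)\le2$.

Let $\lambda=1-(1-\epsilon)^n\in[\epsilon,n\epsilon]$ be the probability that a timestep has a signal. The part of an episode after its first signal has expected length at most $2L$. Since $\lambda L\le\eta$, the expected length of an episode is at most $1/\lambda+2L\le2/\lambda$.

Let $H(\nu)$ be the expected number of episodes needed to reach $\mu^*$ from $\nu$, and let $\bar H=\max_\nu H(\nu)$. Conditioned on having exactly one signal, an episode has a uniformly random recipient, so by Lemma~\ref{lem:impl}(ii) it is a step of an ideal chain. In particular, $\bar H$ is finite. Couple the episode chain with this ideal chain until the first episode with several signals. Such an episode occurs before the ideal chain has reached $\mu^*$ with probability at most $\eta H_0(\nu)$. Therefore
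\[
H(\nu)\le H_0(\nu)\,(1+\eta\bar H).
\]
Lemma~\ref{lem:ideal} and $\eta V\le1/2$ now give
\begin{equation}\label{eq:H}
\bar H\le2V,\qquad H(\nu)\le2K\quad\text{if $\nu$ is $\mu^*$-good.}
\end{equation}

We can now verify the first hypothesis of Lemma~\ref{lem:markov}. From any state, the expected wait for $L$ consecutive timesteps without signals is at most $L/(1-\eta)\le2L$, and the state is then quiet. By \eqref{eq:H} and Wald's identity,
\[
\E_x\tau_{z^*}\le2L+2V\cdot\frac2\lambda\le U,\qquad\text{where } U=\frac{5V}{\epsilon}=2.5\cdot10^{10}\,N^{22}\delta^{k-5}.
\]

For the second hypothesis, let $\nu_1$ be the outcome of one episode from $\mu^*$. A lone revise or enter signal leaves $\mu^*$ unchanged, and a lone quit signal leaves a $\mu^*$-good match. For $k=2$, \eqref{eq:num} and \eqref{eq:H} give
\[
\E H(\nu_1)\le2K\gamma+2V\eta\le\delta/5 .
\]
For $k=3$, Lemma~\ref{lem:safe} shows that episodes with two signals also leave a $\mu^*$-good match, so
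\[
\E H(\nu_1)\le2K(\gamma+\eta)+2V\eta^2\le\delta/5 .
\]
From $z^*$, the chain returns in one timestep unless that timestep has a signal. If it does, the chain is back at $z^*$ by the time the episode chain next visits $\mu^*$. Applying Wald's identity again,
\[
\E_{z^*}\tau^+_{z^*}-1\le\lambda\Big(2L+\frac2\lambda\,\E H(\nu_1)\Big)\le2\eta+\frac{2\delta}5\le\frac\delta2 .
\]
By Lemma~\ref{lem:markov}, at every $t\ge k+\lceil2U\rceil\lceil\log_2(2/\delta)\rceil$ the state is $z^*$, and hence $\mu^t=\mu^*$, with probability at least $1-\delta$. This proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:one}

With recall one, a proposer can express his preferences only by staying longer where his utility is higher. We show that a proposer with low utilities then dislodges one with high utilities too often.

Let $v_r=r/6$ for $0\le r\le6$, and list a proposer's utilities as a pair $(O_P(A_1),O_P(A_2))$. The action profiles form a finite Markov chain, so the limit in the theorem exists. Suppose that it is at least $2/3$ in all the markets under consideration.

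We first account for the action $\emptyset$. Write $\Gamma(a'\mid a,u)$ for the probability of playing $a'$ after observing $(a,u)$. Let $\rho_j=\Gamma(A_j\mid\emptyset,0)$ and $\kappa_j=\rho_j/(\rho_1+\rho_2)$, with $\kappa_j=1/2$ if $\rho_1=\rho_2=0$. After relabeling the acceptors, we may assume that $\kappa_1\ge1/2$.

Give each proposer a \emph{heading} in $\{1,2\}$. While he proposes to $A_j$, his heading is $j$. When he begins a spell at $\emptyset$, he draws heading $j$ with probability $\kappa_j$. He then ends the spell with probability $\rho_1+\rho_2$ at each timestep, by proposing to the acceptor given by his heading. This leaves the law of the actions unchanged. A proposer who has just played $\emptyset$ keeps his heading at the next timestep. After observing $(A_1,v_r)$ or $(A_2,v_r)$, he changes it with probability
\[
f_r=\Gamma(A_2\mid A_1,v_r)+\kappa_2\Gamma(\emptyset\mid A_1,v_r)
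\quad\text{or}\quad
g_r=\Gamma(A_1\mid A_2,v_r)+\kappa_1\Gamma(\emptyset\mid A_2,v_r),
\]
respectively. Since $\kappa_1\ge1/2$,
\begin{equation}\label{eq:leave}
1-\Gamma(A_2\mid A_2,v_r)\le2g_r .
\end{equation}

In each market, let $\pi$ be the limit of the time-averaged laws of the chain of actions and headings. It is stationary, and it gives probability at least $2/3$ to the action profile of $\mu^*$. Under a stationary law, any set of states is entered and left with equal probability. In particular, each proposer changes his heading from $1$ to $2$ as often as from $2$ to $1$. We call this \emph{balance}.

First, we claim that
\begin{equation}\label{eq:mono}
f_r\le g_s/2\quad\text{and}\quad g_r\le f_s/2\qquad\text{for }r>s\ge1 .
\end{equation}
Let both acceptors prefer $P_1$, so that he is never rejected, and give him utilities $(v_r,v_s)$. Balance reads $\pi(a_1=A_1)f_r=\pi(a_1=A_2)g_s$. The two probabilities are at least $2/3$ and at most $1/3$, which gives the first inequality. The utilities $(v_s,v_r)$ give the second.

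Second, we claim that $f_3>0$. Suppose not, and again let both acceptors prefer $P_1$. With utilities $(v_3,v_4)$, he never leaves heading $1$. So his first heading must be $2$ with probability at least $2/3$, and balance gives $g_4=0$. With utilities $(v_5,v_4)$, his first heading has the same law, and he never leaves heading $2$. He is then matched to $\mu^*(P_1)=A_1$ with probability at most $1/3$ at every timestep, a contradiction.

Third, we claim that $g_2\le g_0$. Let both acceptors prefer $P_1$, let $P_1$ prefer $A_2$, and give $P_2$ utilities $(v_1,v_2)$. Then $\mu^*(P_2)=A_1$, and balance for $P_2$ gives $\frac23f_1\le\frac13\max\{g_0,g_2\}$. Together with \eqref{eq:mono}, this yields $g_2\le\frac14\max\{g_0,g_2\}$, and hence $g_2\le g_0$.

Lastly, give $P_1$ utilities $(v_3,v_2)$ and $P_2$ utilities $(v_5,v_6)$. Let $A_1$ prefer $P_2$, and let $A_2$ prefer $P_1$. Then $\mu^*(P_i)=A_i$. Let $R$ be the stationary probability that $P_2$ changes his heading from $2$ to $1$ in a given timestep. He is never rejected by $A_1$, so balance and \eqref{eq:mono} give
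\[
R=\pi(a_2=A_1)f_5\le f_5/3\le g_4/6\le f_3/12 .
\]
Let $\mathbf S$ be the set of states in which $P_1$ has heading $2$ and $P_2$ plays $A_2$. The chain enters $\mathbf S$ from the profile of $\mu^*$ when $P_1$ changes his heading and $P_2$ repeats his action. By \eqref{eq:mono}, $g_6\le f_3/8\le1/8$. So by \eqref{eq:leave}, the stationary probability of entering $\mathbf S$ is at least $\frac23f_3(1-2g_6)\ge f_3/2$.

There are two ways to leave $\mathbf S$. In the first, $P_2$ fails to repeat $A_2$, which by \eqref{eq:leave} has stationary probability at most $2R$. In the second, $P_1$ changes his heading. This requires that both have just proposed to $A_2$, so that $P_1$ received $v_2$ and $P_2$ received $0$. Its stationary probability is
\[
\pi(a_1=a_2=A_2)\,g_2\le\pi(a_1=a_2=A_2)\,g_0\le R .
\]
Hence $f_3/2\le3R\le f_3/4$, which contradicts $f_3>0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

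As in the lower bound of \cite{cgz}, we compare two situations that can be told apart only by leaving the current match. Here two proposers must leave it at the same time, which accounts for the exponent $2$.

Define a market $\mathbf M$ as follows. Every acceptor ranks $P_1$ and $P_2$ above all other proposers. Acceptor $A_1$ ranks $P_2$ first, and $A_2$ ranks $P_1$ first. Proposer $P_1$ ranks $A_1$ first and $A_2$ second, while $P_2$ ranks $A_2$ first and $A_1$ second. The remaining preferences are arbitrary. Deferred acceptance matches $P_1$ to $A_1$ and $P_2$ to $A_2$.

Obtain $\mathbf M'$ from $\mathbf M$ by lowering the single number $O_{P_2}(A_2)$ below $O_{P_2}(A_1)$, keeping the utilities positive and distinct. Every stable match of $\mathbf M'$ pairs $P_2$ with $A_1$ and $P_1$ with $A_2$.

In both markets, the utilities of $P_1$ and $P_2$ depend only on their own two actions. Their last $k$ action pairs therefore form a finite Markov chain $(X_t)$. Say that $P_1$ is \emph{at rest} if his last $k$ actions were all $A_2$, and that $P_2$ is at rest if his last $k$ actions were all $A_1$. These proposals are always accepted, so a proposer at rest has one fixed window, the same in both markets. Let $q_i$ be the probability that $P_i$ changes his action when at rest. Let $z$ be the state in which both are at rest, let $\mathbf B$ be the set of states in which neither is, and let $\tau_{\mathbf B}$ be the hitting time of $\mathbf B$.

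An observation differs between the two markets only when $P_2$ is accepted by $A_2$. This requires $a_2=A_2$ and $a_1\neq A_2$, which puts the chain in $\mathbf B$. Starting from $z$, the time $\tau_{\mathbf B}$ therefore has the same law in both markets. In $\mathbf M$, the event $\mu^T=\mu^*$ implies $\tau_{\mathbf B}\le T$. Hence, in both markets,
\begin{equation}\label{eq:escape}
\Prob_z(\tau_{\mathbf B}>T)\le\delta .
\end{equation}

From now on we work in $\mathbf M'$. Let $\pi$ be a stationary distribution of the chain. The guarantee holds for all initial windows, and hence also when the chain starts from $\pi$. By stationarity, the action pair then equals $(A_2,A_1)$ with probability at least $1-\delta$ at every timestep. It follows that
\[
\pi(z)\ge1-k\delta\ge\tfrac12,\qquad \pi(z)q_i\le\delta,\qquad q_i\le2\delta .
\]
To enter $\mathbf B$ from $z$, both proposers must change their actions, which they do independently. To enter it from any other state outside $\mathbf B$, the one proposer at rest must do so. Thus
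\[
F:=\Prob_\pi(X_{-1}\notin\mathbf B,\ X_0\in\mathbf B)\le\pi(z)q_1q_2+k\delta\max\{q_1,q_2\}\le4k\delta^2,
\]
where the stationary chain is extended to negative times.

Let $\theta=\Prob_z(\tau_{\mathbf B}<\tau_z^+)$. Decomposing according to the value of $\tau_{\mathbf B}$ and shifting time gives
\[
\pi(z)\theta=\sum_{s\ge1}\Prob_\pi\big(X_{-s}=z,\ X_l\notin\mathbf B\cup\{z\}\text{ for }-s<l<0,\ X_0\in\mathbf B\big)\le F,
\]
because the events in the sum are disjoint and each implies an entrance into $\mathbf B$ at time $0$. Hence $\theta\le8k\delta^2\le1/2$.

The state $z$ is recurrent, since $\pi(z)>0$. The first $T$ excursions from $z$ are independent and together last at least $T$ timesteps. By \eqref{eq:escape},
\[
\delta\ge(1-\theta)^T\ge e^{-2\theta T}\ge e^{-16k\delta^2T}.
\]
Taking logarithms proves Theorem~\ref{thm:lower}. \qed

\end{document}
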